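\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\CAT}{\textup{CAT}}
\DeclareMathOperator*{\Argmin}{argmin}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title[Sublevel sets and two proximal-type algorithms]
{Sublevel sets and two proximal-type algorithms
in geodesic spaces with curvature bounded above}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give short proofs of the existence and convergence theorems
of Kimura and Kohsaka for the Mann-type and Halpern-type proximal
point algorithms in admissible complete $\CAT(1)$ spaces.
The proofs compare the iterates with the sublevel sets of the
objective function, and they work under weaker hypotheses.
\end{abstract}

\maketitle

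\section{Introduction}\label{sec:intro}

The purpose of this note is to prove the three main theorems of
Kimura and Kohsaka~\cite{KK} by a short elementary argument.
Apart from the definition of a $\CAT(1)$ space, we take for granted
only that resolvents are well defined, which is needed to state
the theorems.

The proximal point algorithm of Martinet~\cite{Martinet} and
Rockafellar~\cite{Rockafellar} looks for a minimizer of a convex
function by iterating its resolvents. In a Hilbert space it converges
weakly if a minimizer exists and the step sizes have a divergent
sum~\cite{BL}, but it need not converge strongly~\cite{Guler}.
A relaxed version is due to Eckstein and Bertsekas~\cite{EB}, and a
strongly convergent version with an anchor point is due to Kamimura
and Takahashi~\cite{KT}. Ba\v{c}\'ak~\cite{Bacak} carried the basic
algorithm over to Hadamard spaces, and Kimura and
Kohsaka~\cite{KK-Hadamard} did the same for the two variants.

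Now let $X$ be a complete $\CAT(1)$ space which is \emph{admissible},
meaning that all its distances are less than $\pi/2$, and let
$f\colon X\to\left]-\infty,\infty\right]$ be proper, lower
semicontinuous, and convex. For $\lambda>0$, the resolvent
introduced in~\cite{KK-res} is
\begin{equation}\label{eq:res}
 R_{\lambda f}x
 =\Argmin_{y\in X}\bigl\{\lambda f(y)+\tan d(y,x)\sin d(y,x)\bigr\}.
\end{equation}
The corresponding proximal point algorithm was studied
in~\cite{EN,KK-PPA}. Its two variants start from $x_1,y_1,v\in X$ and
are given by
\begin{align}
 x_{n+1}&=\alpha_nx_n\oplus(1-\alpha_n)R_{\lambda_nf}x_n,
 \label{eq:Mann}\\
 y_{n+1}&=\alpha_nv\oplus(1-\alpha_n)R_{\lambda_nf}y_n,
 \label{eq:Halpern}
\end{align}
where $\alpha_n\in[0,1]$ and $\lambda_n>0$. A sequence $\{w_n\}$ is
\emph{spherically bounded} if $\limsup_nd(y,w_n)<\pi/2$ for some
$y\in X$. When $f$ has a minimizer, $Pv$ denotes the minimizer nearest
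to $v$. These are the theorems to be proved.

\begin{theorem}[{\cite[Theorem~4.1]{KK}}]\label{thm:A}
Let $\{x_n\}$ satisfy~\eqref{eq:Mann} with $\alpha_n<1$ and
$\sum_n(1-\alpha_n)\lambda_n=\infty$, and put $z_n=R_{\lambda_nf}x_n$.
\begin{enumerate}
\item[(i)] The function $f$ has a minimizer if and only if $\{z_n\}$ is
spherically bounded and $\sup_nd(z_n,x_n)<\pi/2$.
\item[(ii)] If $f$ has a minimizer and $\sup_n\alpha_n<1$, then
$\{x_n\}$ and $\{z_n\}$ are $\Delta$-convergent to the same minimizer.
\end{enumerate}
\end{theorem}

\begin{theorem}[{\cite[Theorem~5.1]{KK}}]\label{thm:B}
Let $\{y_n\}$ satisfy~\eqref{eq:Halpern} with $\lambda_n\to\infty$, and
put $z_n=R_{\lambda_nf}y_n$.
\begin{enumerate}
\item[(i)] The function $f$ has a minimizer if and only if $\{z_n\}$ is
spherically bounded and $\sup_nd(z_n,y_n)<\pi/2$.
\item[(ii)] If $f$ has a minimizer, $\alpha_n\to0$, and
$\sum_n\alpha_n^2=\infty$, then $y_n\to Pv$ and $z_n\to Pv$.
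\end{enumerate}
\end{theorem}

\begin{theorem}[{\cite[Theorem~5.2]{KK}}]\label{thm:C}
Let $\{y_n\}$ satisfy~\eqref{eq:Halpern} with $\inf_n\lambda_n>0$,
$\alpha_n>0$, $\alpha_n\to0$, and $\sum_n\alpha_n^2=\infty$. If $f$ has
a minimizer, then $y_n\to Pv$ and $R_{\lambda_nf}y_n\to Pv$.
\end{theorem}

The proofs in~\cite{KK} follow the methods of fixed point theory.
They use an inequality between two resolvents, two demiclosedness
principles, a maximization theorem for weighted Ces\`aro
means~\cite{KK-PPA}, the existence of $\Delta$-convergent
subsequences~\cite{EF}, an inequality of Kimura and Sat\^o for the
Halpern step~\cite{KS-Halpern}, and two lemmas on recursive
inequalities~\cite{SY,Xu}. Later work on more general mappings and
operators draws on the same tools; see Ezawa and Kimura~\cite{EK} and,
in Hadamard spaces, Chaipunya and Kohsaka~\cite{CK}.

We use none of these tools. Our starting point is that the step from
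$x$ to $z=R_{\lambda f}x$ approaches every point $w$ with
$f(w)\le f(z)$, whether or not $w$ is a minimizer, and the gain is
controlled from below by $\lambda(f(z)-f(w))$. Since cosines are
bounded, this forces $\liminf_nf(z_n)=\inf f(X)$, which gives both
existence criteria. Both convergence statements then follow by asking,
at each step, whether $z_n$ lies in a given sublevel set of $f$.

The argument treats Theorems~\ref{thm:B} and~\ref{thm:C} together. It
also shows that the conditions on the suprema in the existence criteria
are redundant, and that $\sum_n\alpha_n^2=\infty$ can be weakened to
$\sum_n\alpha_n=\infty$. The coefficient condition in positive curvature
is also taken up by Sudo~\cite{Sudo}. We have not been able to compare
the precise statement there with ours, and we claim no priority for
this weakening.

Section~\ref{sec:pre} fixes notation and records the comparison
inequality. Section~\ref{sec:res} contains the two lemmas we need; both
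are essentially known, and both are proved in full.
Theorem~\ref{thm:A} is proved in Section~\ref{sec:Mann}, and
Theorems~\ref{thm:B} and~\ref{thm:C} in Section~\ref{sec:Halpern}.
Section~\ref{sec:kappa} treats other positive curvature bounds.

\section{Preliminaries}\label{sec:pre}

Until the end of Section~\ref{sec:Halpern}, $X$ and $f$ are as in the
introduction. We write
\[
 \ip{x}{y}=\cos d(x,y)
 \quad\text{and}\quad
 S_t=\{x\in X:f(x)\le t\}.
\]
The number $\ip{x}{y}$ lies in $\left]0,1\right]$ and is $1$-Lipschitz
in each variable. For every real $t>\inf f(X)$, the set $S_t$ is
nonempty, closed, and convex. The point $\alpha x\oplus(1-\alpha)y$ lies
on the geodesic between $x$ and $y$ at distance $\alpha d(x,y)$
from~$y$. We refer to~\cite{BH} for $\CAT(\kappa)$ spaces.

An \emph{asymptotic center} of a sequence $\{w_n\}$ is a minimizer of
$y\mapsto\limsup_nd(y,w_n)$ on $X$. The sequence is
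\emph{$\Delta$-convergent} to $p$ if $p$ is the only asymptotic center of
each of its subsequences. It is a \emph{minimizing sequence} if
$f(w_n)\to\inf f(X)$.

Let $D=d(x,y)>0$ and let $\gamma\colon[0,D]\to X$ be the geodesic from
$x$ to $y$. For $w\in X$ and $s\in[0,D]$, we have the standard
inequality (cf.~\cite[Corollary~2.2]{KS})
\begin{equation}\label{eq:comp}
\begin{split}
 \ip{\gamma(s)}{w}
 &\ge\frac{\sin(D-s)}{\sin D}\ip{x}{w}+\frac{\sin s}{\sin D}\ip{y}{w}\\
 &=\ip{x}{w}\cos s
 +\frac{\sin s}{\sin D}\bigl(\ip{y}{w}-\ip{x}{y}\ip{x}{w}\bigr).
\end{split}
\end{equation}
Indeed, take a comparison triangle $\bar x,\bar y,\bar w$ in the unit
sphere of $\mathbb R^3$. The comparison point for $\gamma(s)$ is
$(\sin(D-s)\,\bar x+\sin s\,\bar y)/\sin D$, and its inner product with
$\bar w$ is the right-hand side. So~\eqref{eq:comp} is just the
$\CAT(1)$ inequality.

Using $\sin(\alpha D)\ge\alpha\sin D$ for $\alpha\in[0,1]$, and then
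taking $s=D/2$, we get
\begin{gather}
 \ip{\alpha x\oplus(1-\alpha)y}{w}
 \ge\alpha\ip{x}{w}+(1-\alpha)\ip{y}{w},\label{eq:concave}\\
 2\cos\bigl(\tfrac12d(x,y)\bigr)\,\ip{\tfrac12x\oplus\tfrac12y}{w}
 \ge\ip{x}{w}+\ip{y}{w}.\label{eq:mid}
\end{gather}
Both inequalities are trivially true when $x=y$.

The one result we quote is~\cite[Theorem~4.2]{KK-res}: \emph{for every
proper lower semicontinuous convex $f$, every $\lambda>0$, and every
$x\in X$, the minimum in~\eqref{eq:res} is attained at exactly one
point.} Clearly $f$ is finite at that point. If $f$ is $0$ on a nonempty
closed convex set $C$ and $\infty$ elsewhere, the resolvent is the
metric projection $P_C$ onto~$C$.

\section{Resolvents and asymptotic centers in $\CAT(1)$ spaces}
\label{sec:res}

The first lemma comes from the first variation computation
of~\cite[Lemma~3.1]{KK-PPA}. We state it for every point of the
sublevel set $S_{f(z)}$.

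\begin{lemma}\label{lem:res}
Let $x\in X$, $\lambda>0$, and $z=R_{\lambda f}x$. If $f(w)\le f(z)$,
then
\[
 \ip{z}{w}\ge\ip{x}{z}\ip{z}{w}
 \ge\ip{x}{w}+\frac{\lambda}{\pi}\ip{x}{w}^2\bigl(f(z)-f(w)\bigr).
\]
\end{lemma}

\begin{proof}
Only the second inequality needs proof, and we may assume that
$D=d(z,w)>0$. Let $\gamma$ be the geodesic from $z$ to $w$ and put
$c=\ip{x}{z}$. By~\eqref{eq:comp},
\[
 \ip{\gamma(s)}{x}\ge h(s):=c\cos s
 +\frac{\sin s}{\sin D}\bigl(\ip{x}{w}-c\ip{z}{w}\bigr)>0.
\]
We have $\tan\theta\sin\theta=\varphi(\cos\theta)$, where
$\varphi(r)=1/r-r$ is decreasing for $r>0$. The minimality of $z$ and
the convexity of $f$ therefore give
\[
 \lambda f(z)+\varphi(h(0))
 \le\lambda f(z)-\frac{\lambda s}{D}\bigl(f(z)-f(w)\bigr)+\varphi(h(s)).
\]
Rearranging, dividing by $s$, and letting $s\downarrow0$, we obtain
\[
 0\le\lambda\bigl(f(z)-f(w)\bigr)\le D\varphi'(c)h'(0)
 =\frac{D}{\sin D}\Bigl(1+\frac1{c^2}\Bigr)
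 \bigl(c\ip{z}{w}-\ip{x}{w}\bigr).
\]
So the last factor is nonnegative, and in particular $c\ge\ip{x}{w}$.
Since $D/\sin D\le\pi/2$, the product of the other two factors is at
most $\pi/\ip{x}{w}^2$.
\end{proof}

The second lemma collects standard facts on asymptotic centers;
see~\cite{EF,HFLL}. The midpoint argument in its proof is the usual
one, as in~\cite[Theorem~4.1]{KK-PPA}.

\begin{lemma}\label{lem:center}
A spherically bounded sequence $\{w_n\}$ has exactly one asymptotic
center $p$. It belongs to every nonempty closed convex set $C$ with
$d(w_n,C)\to0$. In particular, $p$ minimizes $f$ if $d(w_n,S_t)\to0$ for
all $t>\inf f(X)$, as is the case for a minimizing sequence.
\end{lemma}

\begin{proof}
The asymptotic centers are the maximizers of the continuous function
$g(y)=\liminf_n\ip{y}{w_n}$, and $\ell=\sup g(X)$ is positive by
assumption. By~\eqref{eq:mid},
\[
 g(y)+g(y')\le2\ell\cos\bigl(\tfrac12d(y,y')\bigr)
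 \qquad(y,y'\in X).
\]
Hence any sequence along which $g$ tends to $\ell$ is a Cauchy
sequence, and $g$ has exactly one maximizer $p$.

Choose $w_n'\in C$ with $d(w_n,w_n')\to0$. Lemma~\ref{lem:res}, applied
to the resolvent $P_C$, gives $\ip{P_Cp}{w_n'}\ge\ip{p}{w_n'}$. Thus
$g(P_Cp)\ge g(p)$, and so $p=P_Cp\in C$. For the last assertion, take
$C=S_t$.
\end{proof}

\section{The $\Delta$-convergent algorithm}\label{sec:Mann}

The following theorem contains Theorem~\ref{thm:A}. The argument
for~\eqref{eq:liminf} is classical in Hilbert spaces
(cf.~\cite{CL,Guler}), and the last paragraph of the proof is Opial's
argument~\cite{Opial}.

\begin{theorem}\label{thm:Mann}
Let $\{x_n\}$ satisfy~\eqref{eq:Mann} with
$\sum_n(1-\alpha_n)\lambda_n=\infty$, and put $z_n=R_{\lambda_nf}x_n$.
\begin{enumerate}
\item[(i)] The function $f$ has a minimizer if and only if $\{z_n\}$ is
spherically bounded. In that case $\sup_nd(z_n,x_n)<\pi/2$.
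\item[(ii)] If $f$ has a minimizer and $\sup_n\alpha_n<1$, then
$\{x_n\}$ and $\{z_n\}$ are $\Delta$-convergent to the same minimizer.
\end{enumerate}
\end{theorem}

\begin{proof}
Whenever $f(w)\le f(z_n)$, inequality~\eqref{eq:concave} and
Lemma~\ref{lem:res} give
\begin{equation}\label{eq:M-step}
\begin{split}
 \ip{x_{n+1}}{w}-\ip{x_n}{w}
 &\ge(1-\alpha_n)\bigl(\ip{z_n}{w}-\ip{x_n}{w}\bigr)\\
 &\ge\frac{(1-\alpha_n)\lambda_n}{\pi}\ip{x_n}{w}^2
 \bigl(f(z_n)-f(w)\bigr)\ge0.
\end{split}
\end{equation}
It follows that
\begin{equation}\label{eq:liminf}
 \liminf_{n\to\infty}f(z_n)=\inf f(X).
\end{equation}
Otherwise there are $w\in X$, $\delta>0$, and $N$ with
$f(z_n)\ge f(w)+\delta$ for all $n\ge N$. From $N$ on, the bounded
sequence $\{\ip{x_n}{w}\}$ then increases, with increments at least
$(1-\alpha_n)\lambda_n\ip{x_N}{w}^2\delta/\pi$. This is impossible,
since these numbers have a divergent sum.

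(i) If $\{z_n\}$ is spherically bounded, then by~\eqref{eq:liminf} it
has a spherically bounded minimizing subsequence, and
Lemma~\ref{lem:center} provides a minimizer. Conversely, let $u$ be a
minimizer. Then Lemma~\ref{lem:res} and~\eqref{eq:M-step} apply to $w=u$
for every $n$, so
\begin{equation}\label{eq:M-bound}
 \ip{x_n}{z_n}\ip{z_n}{u}\ge\ip{x_n}{u}\ge\ip{x_1}{u}>0.
\end{equation}
Thus $d(x_n,u)$, $d(z_n,u)$, and $d(x_n,z_n)$ are at most
$d(x_1,u)<\pi/2$.

(ii) For every minimizer $u$, the sequence $\{\ip{x_n}{u}\}$ is
nondecreasing and has a positive limit. By~\eqref{eq:M-step} and
$\sup_n\alpha_n<1$, the sequence $\{\ip{z_n}{u}\}$ has the same limit.
Hence $d(x_n,z_n)\to0$ by~\eqref{eq:M-bound}.

Fix $t>\inf f(X)$. Then
\[
 d(x_{n+1},S_t)\le
 \begin{cases}
  d(x_n,z_n)&\text{if }z_n\in S_t,\\
  d(x_n,S_t)&\text{if }z_n\notin S_t.
 \end{cases}
\]
The first case holds because $x_{n+1}$ lies between $x_n$ and $z_n$. The
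second holds because~\eqref{eq:M-step} then applies to every $w\in S_t$.
Given $\varepsilon>0$, use~\eqref{eq:liminf} to choose $k$ such that
$z_k\in S_t$ and $d(x_n,z_n)\le\varepsilon$ for all $n\ge k$. By
induction, $d(x_n,S_t)\le\varepsilon$ for all $n>k$. So
$d(x_n,S_t)\to0$. By Lemma~\ref{lem:center}, every subsequence of
$\{x_n\}$ has a unique asymptotic center, and this center minimizes $f$.

Let $p$ be the center of $\{x_n\}$ and $q$ the center of a subsequence.
As both are minimizers, $\lim_nd(p,x_n)$ and $\lim_nd(q,x_n)$ exist. The
first limit is at most the second by the choice of $p$. So $p$ is also a
center of the subsequence, and $q=p$. Thus $\{x_n\}$ is
$\Delta$-convergent to $p$, and so is $\{z_n\}$, because
$d(x_n,z_n)\to0$.
\end{proof}

\section{The convergent algorithm}\label{sec:Halpern}

The next theorem contains Theorems~\ref{thm:B} and~\ref{thm:C}. Indeed,
condition~\eqref{eq:H-cond} holds if $\lambda_n\to\infty$, and it also
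holds if $\inf_n\lambda_n>0$ and $\alpha_n\to0$. Here, as in the
preceding proof, we sort the indices by means of a threshold. This
device is familiar from hierarchical minimization in linear spaces;
see~\cite{Cabot,Solodov}.

\begin{theorem}\label{thm:Halpern}
Let $\{y_n\}$ satisfy~\eqref{eq:Halpern} with
\begin{equation}\label{eq:H-cond}
 \sum_{n=1}^\infty\lambda_n=\infty
 \quad\text{and}\quad
 \lim_{n\to\infty}\frac{\alpha_n}{\lambda_n}=0,
\end{equation}
and put $z_n=R_{\lambda_nf}y_n$.
\begin{enumerate}
\item[(i)] The function $f$ has a minimizer if and only if $\{z_n\}$ is
spherically bounded. In that case $\sup_nd(z_n,y_n)<\pi/2$.
\item[(ii)] If $f$ has a minimizer, $\alpha_n\to0$, and
$\sum_n\alpha_n=\infty$, then $y_n\to Pv$ and $z_n\to Pv$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $w$ and $N$ satisfy $f(w)\le f(z_n)$ for all $n\ge N$, and
put $m=\min\{\ip{v}{w},\ip{y_N}{w}\}>0$. By~\eqref{eq:concave}, we have
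$\ip{y_{n+1}}{w}\ge\alpha_n\ip{v}{w}+(1-\alpha_n)\ip{z_n}{w}$. Together
with Lemma~\ref{lem:res} and induction, this gives, for all $n\ge N$,
\begin{gather}
 \ip{z_n}{w}\ge\ip{y_n}{z_n}\ip{z_n}{w}\ge\ip{y_n}{w}\ge m,
 \label{eq:H-bound}\\
 \ip{y_{n+1}}{w}\ge\ip{z_n}{w}-\alpha_n
 \ge\ip{y_n}{w}+\frac{m^2\lambda_n}{\pi}\bigl(f(z_n)-f(w)\bigr)-\alpha_n.
 \label{eq:H-step}
\end{gather}

(i) Suppose that $f(z_n)\ge f(w)+\delta$ for some $w$, some $\delta>0$,
and all large $n$. By~\eqref{eq:H-step} and $\alpha_n/\lambda_n\to0$,
the increments of the bounded sequence $\{\ip{y_n}{w}\}$ are eventually
at least $m^2\delta\lambda_n/(2\pi)$, contrary to
$\sum_n\lambda_n=\infty$. So $\{z_n\}$ has a minimizing subsequence, and
Lemma~\ref{lem:center} provides a minimizer if $\{z_n\}$ is spherically
bounded. Conversely, if $w$ is a minimizer, then~\eqref{eq:H-bound} with
$N=1$ shows that $d(z_n,w)$ and $d(y_n,z_n)$ are at most
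$\arccos m<\pi/2$.

(ii) Take $w=Pv$ and $N=1$, and write
\[
 a_n=\ip{y_n}{w},\qquad b_n=\ip{z_n}{w},\qquad\mu=\ip{v}{w}.
\]
Since $a_n\le b_n\le1$, it suffices to show that $a_n\to1$.

Fix $\varepsilon\in\left]0,1\right[$. The closed convex set
$B=\{z\in X:\ip{z}{v}\ge(1+\varepsilon)\mu\}$ contains no minimizer,
because $w$ is the minimizer nearest to $v$. Every sequence in $B$ is
spherically bounded, so by Lemma~\ref{lem:center} the set $B$ contains
no minimizing sequence either. Hence there is $\delta>0$ such that
$f\ge f(w)+\delta$ on $B$.

Put $\eta=\mu\varepsilon^2/2$. For all large $n$ we have
$2\alpha_n\le\eta$ and $2\alpha_n\le m^2\delta\lambda_n/\pi$. We claim
that, for these $n$,
\begin{equation}\label{eq:drift}
 a_{n+1}\ge\min\{1-2\varepsilon,\ a_n+\eta\alpha_n\}.
\end{equation}
If $b_n>1-\varepsilon$, then~\eqref{eq:H-step} gives
$a_{n+1}\ge b_n-\alpha_n\ge1-2\varepsilon$. If $z_n\in B$,
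then~\eqref{eq:H-step} gives $a_{n+1}\ge a_n+\alpha_n$. In the remaining
case,
\[
 \mu-\ip{z_n}{v}b_n\ge\mu-(1+\varepsilon)(1-\varepsilon)\mu=2\eta.
\]
The left-hand side would vanish for $z_n=v$, so $D=d(z_n,v)>0$.
Apply~\eqref{eq:comp} to the geodesic from $z_n$ to $v$ with
$s=\alpha_nD$. Since $\cos s\ge1-s^2/2\ge1-2\alpha_n^2$ and
$\sin s\ge\alpha_n\sin D$, we obtain
\[
 a_{n+1}\ge b_n\cos s+\frac{\sin s}{\sin D}\bigl(\mu-\ip{z_n}{v}b_n\bigr)
 \ge b_n-2\alpha_n^2+2\eta\alpha_n\ge a_n+\eta\alpha_n.
\]
This proves~\eqref{eq:drift}.

Since $\sum_n\alpha_n=\infty$ and $a_n\le1$,
inequality~\eqref{eq:drift} forces $a_n\ge1-2\varepsilon$ for some large
$n$, and then for all later $n$. As $\varepsilon$ was arbitrary,
$a_n\to1$.
\end{proof}

\section{The case of $\CAT(\kappa)$ spaces with $\kappa>0$}
\label{sec:kappa}

As in~\cite[Section~6]{KK}, other positive curvature bounds are handled
by rescaling.

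\begin{corollary}
Let $\kappa>0$, let $X$ be a complete $\CAT(\kappa)$ space whose
distances are all less than $\pi/(2\sqrt\kappa)$, and let $f$ be proper,
lower semicontinuous, and convex on $X$. Then Theorems~\ref{thm:Mann}
and~\ref{thm:Halpern} hold with $\sqrt\kappa\,d$ in place of $d$
in~\eqref{eq:res}, in the definition of spherical boundedness, and in
their statements.
\end{corollary}

\begin{proof}
The space $(X,\sqrt\kappa\,d)$ is an admissible complete $\CAT(1)$
space. Rescaling does not change convex combinations, metric
projections, asymptotic centers, or convergence.
\end{proof}

\section*{Concluding remarks}

The proof of Theorem~\ref{thm:A}(ii) in~\cite{KK} passes through the
assertion $f(x_n)\to\inf f(X)$, which requires some $f(x_n)$ to be
finite. This need not happen. Let $X=[0,1]$, let $f$ be $0$ at $0$ and
$\infty$ elsewhere, and take $x_1=1$, $\alpha_n=1/2$, and $\lambda_n=1$.
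Then $x_n=2^{1-n}$ and $f(x_n)=\infty$ for all $n$. The proof of
Theorem~\ref{thm:Mann} covers this case, because it follows the
distances $d(x_n,S_t)$ and never evaluates $f$ at $x_n$.

In~\cite{KK}, the condition $\sum_n\alpha_n^2=\infty$ is used to make the
sum of the coefficients $1-\sin((1-\alpha_n)D)/\sin D$ diverge, where
$D=d(z_n,v)$. At $D=\pi/2$ such a coefficient has order $\alpha_n^2$. In
the second line of~\eqref{eq:comp}, the relevant coefficient is
$\sin(\alpha_nD)/\sin D$, which is always at least $\alpha_n$. This is
why Theorem~\ref{thm:Halpern} allows the usual choice
$\alpha_n=1/(n+1)$.

Our method depends on the sublevel sets of $f$. It does not replace the
fixed point arguments of~\cite{CK,EK,KS-Halpern} for mappings or vector
fields that do not come from a convex function.

\end{document}
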